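\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\st}{\mathsf{t}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Bias Formulas and Limit Laws for Proximal Inference with More Confounders than Proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal inference uses negative controls to remove unmeasured confounding, provided that the controls are as rich as the confounder. Cobzaru et al.\ \cite{cobzaru} computed the bias of the outcome bridge estimator in a linear structural equation model where this condition fails. Their formula in arbitrary dimension excludes effect modification, and their comparison with the unadjusted estimator covers two latent variables and one pair of proxies. In this paper, we remove these restrictions and show that outcome bridge, treatment bridge and doubly robust estimators share a single bias factor. We then derive the exact distribution of this factor when there are $p$ confounders and $m<p$ proxy pairs, with loadings drawn from a centered Gaussian prior of general covariance. When $m$ grows in proportion to $p$, the factor has either a normal limit at rate $\sqrt p$ or a Cauchy limit of order one. We give both laws explicitly. They show that adding valid, positively associated proxies can increase the bias.
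\end{abstract}

\section{Introduction}

An observational estimate of a treatment effect is biased if a confounder has gone unmeasured. Proximal inference \cite{miao2018,miao2020,tchetgen,cui} addresses this problem with two sets of proxies for the confounder, called negative control exposures (NCEs) and negative control outcomes (NCOs). Its guarantees require a completeness condition. In a linear model, this condition asks for at least as many proxies of each type as there are latent variables, a number that the analyst does not know.

Cobzaru et al.\ \cite{cobzaru} studied the consequences of having too few proxies in a linear structural equation model (LSEM). Their most general result (Theorem 6; we use the numbering of the arXiv version) gives the bias of the outcome bridge estimator in arbitrary dimension, assuming that the confounder does not modify the effect. Their Theorem 4 compares this estimator with an unadjusted one when there are two latent variables and one proxy pair. They leave the treatment bridge open, and they propose a sensitivity analysis that passes a prior on the unknown loadings through the bias formula. In related work, Vlassis et al.\ \cite{vlassis} describe graphs in which proximal identification tolerates a high-dimensional confounder, and examine other cases by simulation. Ghassami et al.\ \cite{ghassami} bound the effect without completeness. Huang and McCartan \cite{huang} compare proximal, instrumental variable and regression biases when exclusion restrictions fail and the confounder is scalar.

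In this paper, we extend the bias formula of \cite{cobzaru} and determine the distribution that it implies. Theorem \ref{thm:formula} allows effect modification in every dimension, and covers treatment bridge and doubly robust estimators. Theorem \ref{thm:compare} gives a necessary and sufficient form of the comparison with the unadjusted estimator, for any number of proxies and of extra common causes of the proxies. Our main results are Theorems \ref{thm:exact} and \ref{thm:limit}. The first is the exact law, under Gaussian loadings, of the factor common to all these biases. The second gives its normal and Cauchy limits when the numbers of proxies and confounders grow together.

The bias factor is algebraically related to an instrumental variable estimator in which the confounders serve as the observations. For such estimators in fixed dimension, Phillips obtained series for the exact density \cite{phillips80} and Cauchy-type limits under lack of identification \cite{phillips89}, and Kinal \cite{kinal} determined which moments exist. When all proxy pairs have the same correlation, the boundary between our two limits is also known: it is where the origin enters the limiting spectrum of a non-Hermitian Wishart matrix \cite{akemann,cohen}. Our contribution is the distribution of the bias on each side of the boundary, for unequal correlations and general dependence among the loadings.

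The rest of the paper proceeds as follows. Section 2 recalls the estimators and Section 3 specifies the model. Section 4 treats fixed loadings and Section 5 treats random loadings. Section 6 evaluates the limit laws in an example, and Section 7 discusses implications and limitations. Proofs are in the appendices.

\section{Proximal Estimation of the Average Treatment Effect}

\subsection{Definitions and Assumptions}

Let $A$ be a binary treatment, $Y(0)$ and $Y(1)$ the potential outcomes, and $Y=Y(A)$ the observed outcome. The target is $\psi=\E[Y(1)-Y(0)]$. We write $X$ for the measured covariates, $U\in\R^p$ for the unmeasured ones, $Z\in\R^m$ for the NCEs and $W\in\R^m$ for the NCOs.

\begin{assumption}\textnormal{(Valid negative controls)}\label{as:nc}
For $a=0,1$, we have $0<\PP(A=a\mid U,X)<1$ and $(Y(a),W)\indep(A,Z)\mid U,X$.
\end{assumption}

Proximal identification also requires completeness and the existence of a bridge function \cite{miao2018,cui}. We keep Assumption \ref{as:nc} throughout, but impose neither of these further conditions.

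\subsection{Estimators Defined by Moment Restrictions}

By the bias of an estimator we mean the difference between its population version and $\psi$. We consider the following estimators.
\begin{itemize}
\item[(1)] The \emph{additive proximal outcome regression} (POR) fits $h=b_0+b_AA+b_X^TX+b_W^TW$ by making $Y-h$ orthogonal to $(1,A,X,Z)$, and reports $b_A$.
\item[(2)] The \emph{interacted} POR fits a function $h_a$, linear in $(1,X,W)$, by making $Y-h_a$ orthogonal to $(1,X,Z)$ within the arm $A=a$. It reports $\E[h_1-h_0]$.
\item[(3)] A \emph{proximal weighting} (PIPW) estimator uses square-integrable weights $\omega_a(Z,X)$ that solve the treatment bridge equation of \cite{cui} in the moment form
\begin{equation}\label{eq:balance}
\E[\one\{A=a\}\,\omega_a\cdot(1,X,W)]=\E[(1,X,W)],\qquad a=0,1.
\end{equation}
It reports $\sum_a(2a-1)\E[\one\{A=a\}\omega_aY]$. The doubly robust version adds $\sum_a(2a-1)\E[h_a-\one\{A=a\}\omega_ah_a]$. For linear $h_a$ this term vanishes by \eqref{eq:balance}, so the two versions have the same bias.
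\item[(4)] The \emph{unadjusted} estimator ignores the proxies. It reports the coefficient of $A$ in the regression of $Y$ on $(1,A,X)$.
\end{itemize}

\section{Settings for the Bias Analysis}

We work with the LSEM
\begin{equation}\label{eq:lsem}
\begin{split}
U&\sim\mathcal N(0,I_p),\qquad U\indep X,\\
\PP(A=1\mid U,X)&=\pi(\alpha^TU,X)\in(0,1),\\
Z&=\theta_0+\theta_AA+\theta_X^TX+\theta^TU+\epsilon_Z,\\
W&=\mu_0+\mu_X^TX+\mu^TU+\epsilon_W,\\
Y(a)&=\beta_a+\beta_{Xa}^TX+\gamma_a^TU+\epsilon_Y.
\end{split}
\end{equation}
Here $X$ is centered with nonsingular covariance, $\pi$ is any measurable function, and $\alpha\ne0$. The errors are centered, have finite variances, and are independent of each other and of $(U,X,A)$. We call $\alpha,\gamma_0,\gamma_1\in\R^p$ and $\theta,\mu\in\R^{p\times m}$ the \emph{loadings}. The confounder modifies the effect when $\gamma_0\ne\gamma_1$.

We say that the model is \emph{additive} if $\gamma_0=\gamma_1=\gamma$ and $\beta_{X0}=\beta_{X1}$. Theorem 6 of \cite{cobzaru} concerns the additive model with logistic treatment and jointly Gaussian $(U,X)$. That model takes the form \eqref{eq:lsem} once $U$ is replaced by its standardized residual on $X$.

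\section{Bias Formulas in Arbitrary Dimension with Effect Modification}

\subsection{A Common Factor for All Three Estimators}

Let $e=\alpha/\|\alpha\|$. In the linear projection of $e^TU$ on $(1,A,X)$, let $k$ be the coefficient of $A$ and $1-\eta$ the residual variance. In the projection of $e^TU$ on $(1,X)$ within arm $a$, let $k_a$ be the intercept and $1-\eta_a$ the residual variance. These variances are positive, and $\eta\in[0,1)$ is the partial $R^2$ between $A$ and $U$ given $X$. In the additive model, the unadjusted bias is $\delta_{unadj}=k\,e^T\gamma$. Put
\[
\Sigma=I_p-\eta ee^T,\quad \Sigma_a=I_p-\eta_aee^T,\quad
Q=I_p-\mu(\theta^T\mu)^{-1}\theta^T,\quad Q_{ee}=e^TQe.
\]
Any expression involving $Q$ presupposes that $\theta^T\mu$ is invertible.

\begin{theorem}\label{thm:formula}
The following hold under \eqref{eq:lsem}.
\begin{itemize}
\item[(a)] If the model is additive and $\theta^T\Sigma\mu$ is invertible, the additive POR has bias
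\begin{equation}\label{eq:por}
\delta_{POR}=k\,\frac{\det([e,\theta]^T[\gamma,\mu])}{\det(\theta^T\Sigma\mu)}
=\frac{k\,e^TQ\gamma}{1-\eta+\eta Q_{ee}}.
\end{equation}
\item[(b)] If $\theta^T\Sigma_0\mu$ and $\theta^T\Sigma_1\mu$ are invertible, the interacted POR has bias
\[
\sum_{a}(2a-1)\,k_a\frac{\det([e,\theta]^T[\gamma_a,\mu])}{\det(\theta^T\Sigma_a\mu)}
=\sum_a(2a-1)\frac{k_a\,e^TQ\gamma_a}{1-\eta_a+\eta_aQ_{ee}}.
\]
\item[(c)] Every PIPW estimator has bias $\sum_a(2a-1)\phi_a\,e^TQ\gamma_a$, for scalars $\phi_a$ that do not depend on the outcome equation.
\item[(d)] Suppose that $X$ is absent, $\pi$ is logistic and $\epsilon_Z$ is Gaussian. With $N\sim\mathcal N(0,1)$ and $\pi_a(u)=\PP(A=a\mid e^TU=u)$, define
\[
g_a(u)=\frac{d}{du}\log\E[\pi_{1-a}(u+N)],\qquad f_a(u)=(2a-1)\|\alpha\|+g_a(u)-g_a(0).
\]
Then \eqref{eq:balance} has a solution of the form $\omega_a=1+\exp(t_0+t^TZ)$. For each such solution we may take $\phi_a=\PP(A\ne a)f_a(u)$, where $u$ is a root of
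\begin{equation}\label{eq:root}
u=(2a-1)\|\alpha\|-(1-Q_{ee})f_a(u).
\end{equation}
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:formula}. Part (a) restates Theorem 6 of \cite{cobzaru} for a general treatment model. Part (b) removes the restriction on effect modification. Parts (c) and (d) supply the treatment bridge formulas that were deferred in Remark 1 of that paper. All three estimators are unbiased when the factors $e^TQ\gamma_a$ vanish, as they do when $m=p$.

\subsection{Comparison with the Unadjusted Estimator}

Suppose now that only $U_1$ confounds the effect, while $U_2,\dots,U_p$ are extra common causes of the proxies. For $I\subset\{1,\dots,p\}$ with $|I|=m$, let $c_I=\det\theta_I\det\mu_I$, where the subscript selects rows.

\begin{theorem}\label{thm:compare}
In the setting of Theorem \ref{thm:formula}(a), suppose that $m<p$, that $\alpha$ and $\gamma$ are multiples of the first coordinate vector, and that $\delta_{unadj}\ne0$. If $\sum_{I\not\ni1}c_I=0$, then $\delta_{POR}=0$. Otherwise,
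\[
\frac{\delta_{POR}}{\delta_{unadj}}=\frac1{1+(1-\eta)r},\qquad r=\frac{\sum_{I\ni1}c_I}{\sum_{I\not\ni1}c_I},
\]
and the following hold.
\begin{itemize}
\item[(i)] $|\delta_{POR}|<|\delta_{unadj}|$ if and only if $r>0$ or $r<-2/(1-\eta)$.
\item[(ii)] Suppose that no $c_I$ is zero. If all $c_I$ have the same sign, the ratio lies in $(0,1)$ under every positive rescaling of rows $2,\dots,p$ of $\theta$. If they do not, the ratio is unbounded over these rescalings.
\end{itemize}
\end{theorem}

The proof, in Appendix \ref{app:compare}, uses the Cauchy--Binet expansion familiar from weighted least squares \cite{bental}.

\begin{remark}
For $p=2$ and $m=1$, the sign condition in (ii) is that of \cite[Theorem 4(i)]{cobzaru}. Part (i) corrects the cutoff in Theorem 4(ii) of the arXiv version. To see this, take $X$ absent and a logistic treatment with zero intercept. By symmetry $\eta_0=\eta_1=\eta$, and the two POR estimators agree. The cutoff stated there is then $-1/(1-\eta)$. However, for $-2/(1-\eta)<r<-1/(1-\eta)$, the proximal bias has the opposite sign to the unadjusted bias and a larger magnitude.
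\end{remark}

\section{Distribution of the Bias under Gaussian Loadings}

The sign condition of Theorem \ref{thm:compare} involves $\binom pm$ minors and a single confounder. We now let every component of $U$ confound the effect and treat the loadings as random, as proposed in \cite{cobzaru}. Let $G$ be a matrix whose columns are any of $\alpha,\gamma_0,\gamma_1$. By Theorem \ref{thm:formula}, the quantity to understand is the vector $G^TQ^T\alpha$.

\begin{assumption}\textnormal{(Gaussian loadings)}\label{as:prior}
We have $1\le m<p$. The rows of $\sqrt p\,[\alpha,\theta,\mu,G]$ are independent copies of a centered Gaussian vector $(\sa,\sz,\sw,\sg)$, and $(\sa,\sz,\sw)$ has nonsingular covariance.
\end{assumption}

The loadings of one confounder may thus be correlated in any way. Let $\rho_1\ge\dots\ge\rho_m$ be the canonical correlations between $(\sa,\sz)\in\R^{m+1}$ and $\sw\in\R^m$, and put $\rho_0=0$. Let $\st=(\st_0,\dots,\st_m)$ be the corresponding canonical variates of $(\sa,\sz)$, so that $\Var(\st)=I_{m+1}$ and $\st_0$ is uncorrelated with $\sw$. Let $\ell_j$ be the coefficient of $\sa$ when $\st_j$ is written in terms of $(\sa,\sz)$. Define
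\[
D=\Cov(\st,\sg\mid\sw),\qquad \Omega=\Var(\sg\mid\sw),\qquad q(v)=\sum_{j=1}^m\rho_j^2v_j^2 .
\]

\subsection{The Exact Law}

Let $\kappa_j=\rho_j/\sqrt{1-\rho_j^2}$. Let $K$ be the $(m+1)\times m$ matrix with row $0$ equal to zero and $\diag(\kappa_1,\dots,\kappa_m)$ below it. For a unit vector $v\in\R^{m+1}$, let $\sigma(v)\in\R^m$ list the singular values of $(I-vv^T)K$ in decreasing order. For independent $(p-1)\times m$ matrices $T',\Xi'$ of independent standard normal entries, put
\[
\Phi_l(\sigma)=\E\bigl|\det\bigl(T'^T(T'\diag(\sigma)+\Xi')\bigr)\bigr|^l .
\]

\begin{theorem}\label{thm:exact}
Suppose that Assumption \ref{as:prior} holds. Let $v$ be a random unit vector in $\R^{m+1}$ with density proportional to
\begin{equation}\label{eq:density}
(1-q(v))^{(p-m-1)/2}\,\Phi_1(\sigma(v)).
\end{equation}
Let $S\sim\chi^2_{p-m}$ and let $N$ be a standard normal vector, with $v,S,N$ independent. Then, jointly in distribution,
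\begin{align}
G^TQ^T\alpha&=\frac{S\,D^Tv+\sqrt S\,\{(1-q(v))\Omega-D^Tvv^TD\}^{1/2}N}{p\,\ell^Tv},\label{eq:exact}\\
\|Q^T\alpha\|^2&=\frac{(1-q(v))\,S}{p\,(\ell^Tv)^2}.\label{eq:norm}
\end{align}
\end{theorem}

The proof is in Appendix \ref{app:exact}.

\begin{remark}
Take $G=\gamma_a$ and suppose that $\Omega>0$. The density \eqref{eq:density} is continuous and positive, as is the conditional absolute mean of the numerator of \eqref{eq:exact} given $v$. Since $1/|\ell^Tv|$ is not integrable on the sphere, $\E|\alpha^TQ\gamma_a|=\infty$ for every $m<p$. Simulated values of this factor should therefore be summarized by quantiles.
\end{remark}

\subsection{Normal and Cauchy Limits}

\begin{assumption}\textnormal{(Proportional growth)}\label{as:growth}
As $p\to\infty$,
\[
\frac mp\to c\in(0,1),\qquad \Lambda_p=\frac1p\sum_{j=1}^m\rho_j^{-2}\to\Lambda .
\]
For a fixed $\varepsilon>0$, we have $\varepsilon\le\rho_j\le1-\varepsilon$ for $j\ge1$, $\Var(\sa\mid\sz)\ge\varepsilon$, and $\Var(\sa)+\|\Var(\sg)\|\le1/\varepsilon$.
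\end{assumption}

Let $\lambda=\lambda_p\in[0,1)$ be the unique solution of
\begin{equation}\label{eq:lambda}
\sum_{j=0}^mV_j=p,\qquad V_j=\frac1{1-\lambda(1-\rho_j^2)},
\end{equation}
and put $V=\diag(V_0,\dots,V_m)$. When $\Cov(\sz,\sw)$ is invertible, define two residuals. The first, $\sa^*$, is $\sa$ minus the linear function of $\sz$ that leaves it uncorrelated with $\sw$. The second, $\sg^*$, is $\sg$ minus the linear function of $\sw$ that leaves it uncorrelated with $\sz$. We write $\approx$ when the L\'evy--Prokhorov distance between two laws tends to zero.

\begin{theorem}\label{thm:limit}
Suppose that Assumptions \ref{as:prior} and \ref{as:growth} hold.
\begin{itemize}
\item[(i)] Suppose that $\Lambda<1$, that $\Cov(\sz,\sw)$ is invertible, and that $\Var(\sa^*)$ is bounded. With $\Delta=\Cov(\sg^*,\sa^*)$,
\[
\sqrt p\,\Bigl\{G^TQ^T\alpha-\Bigl(1-\frac mp\Bigr)\Delta\Bigr\}\approx
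\mathcal N\Bigl(0,\ (1-c)\Delta\Delta^T+\frac{(1-c)^2}{1-\Lambda}\Var(\sa^*)\Var(\sg^*)\Bigr).
\]
Moreover, $\|Q^T\alpha\|^2-(1-c)^2\Var(\sa^*)/(1-\Lambda)\to0$ in probability.
\item[(ii)] Suppose that $\Lambda>1$. Then $\lambda$ stays bounded away from $0$ and $1$. With $\zeta\sim\mathcal N(0,V)$ and an independent standard normal vector $N$, jointly,
\[
G^TQ^T\alpha\approx(1-c)\,\frac{D^T\zeta+\lambda^{-1/2}\Omega^{1/2}N}{\ell^T\zeta},
\qquad
\frac{\|Q^T\alpha\|^2}{p}\approx\frac{(1-c)^2}{\lambda\,(\ell^T\zeta)^2}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:limit}. The first law in (ii) is a multivariate Cauchy law. It is nondegenerate in each coordinate for which the diagonal entry of $\Omega$ is bounded away from zero. Because $\|\alpha\|^2-\Var(\sa)\to0$ in probability, the theorem can be substituted into Theorem \ref{thm:formula}. The next corollary does this when the proxy loadings are unrelated to those of treatment and outcome. It also describes the ratio of worst-case biases
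\[
\mathcal R=\frac{\sup_{\|\gamma\|\le1}|\delta_{POR}|}{\sup_{\|\gamma\|\le1}|\delta_{unadj}|}
=\frac{\|Q^Te\|}{|1-\eta+\eta Q_{ee}|}.
\]
This is also the ratio of root mean square biases when $\gamma$ is drawn independently from an isotropic distribution.

\begin{corollary}\label{cor}
Consider the additive model under Assumptions \ref{as:prior} and \ref{as:growth}, with $k\ne0$. Suppose that the loadings $(\alpha,\gamma)$ are independent of $(\theta,\mu)$, and that the rows of $\sqrt p\,[\alpha,\gamma]$ have fixed positive variances and fixed correlation $\tau$. Suppose that $\eta$ converges in probability to a constant in $[0,1)$, again written $\eta$.
\begin{itemize}
\item[(i)] If $\Lambda<1$, then in probability
\[
\mathcal R\to\frac{1-c}{(1-\eta c)\sqrt{1-\Lambda}}
\qquad\text{and, for }\tau\ne0,\qquad
\frac{\delta_{POR}}{\delta_{unadj}}\to\frac{1-c}{1-\eta c}<1 .
\]
\item[(ii)] If $\Lambda>1$, then $\mathcal R\to\infty$ in probability. If also $\tau\ne0$ and $(1-c)\sqrt{(1-\lambda)/\lambda}\to s$, then in distribution
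\[
\frac{\delta_{POR}}{\delta_{unadj}}\to
\frac{(1-c)N_0+sN_1+s\sqrt{\tau^{-2}-1}\,N_2}{(1-\eta c)N_0+\eta sN_1},
\]
where $N_0,N_1,N_2$ are independent standard normals. This is a nondegenerate Cauchy law. When every $\rho_j$ with $j\ge1$ equals $\rho$, we have $s=\sqrt{(1-c)(c-\rho^2)}$.
\item[(iii)] Let $\Lambda<1$ and $\bar\rho^2=c/\Lambda$, the limiting harmonic mean of the $\rho_j^2$. If $\bar\rho^2\le1/2$, the limit of $\mathcal R$ exceeds $1$. If $\bar\rho^2>1/2$, it is at least $2\bar\rho\sqrt{1-\bar\rho^2}$, with equality when $\eta=0$ and $c=2\bar\rho^2-1$.
\end{itemize}
\end{corollary}

For $\tau\ne0$, the proximal estimator therefore beats the unadjusted one with probability tending to one when $\Lambda<1$, and does not do so when $\Lambda>1$.

\section{Numerical Illustration}

Table \ref{tab} evaluates Corollary \ref{cor} for $\rho_j=0.8$ and $\tau=0.5$, in the limiting case $\eta=0$. The entries come from the formulas and involve no simulation. In this case $\Lambda=c/0.64$. The relative bias has center $1-c$, and for $c>0.64$ it is Cauchy with scale $s/|\tau|$.

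\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\hline
$c$ & 0.10 & 0.28 & 0.50 & 0.60 & 0.70 & 0.90\\
\hline
Center of $\delta_{POR}/\delta_{unadj}$ & 0.90 & 0.72 & 0.50 & 0.40 & 0.30 & 0.10\\
Cauchy scale & 0 & 0 & 0 & 0 & 0.27 & 0.32\\
$\PP(|\delta_{POR}|>|\delta_{unadj}|)$ & 0 & 0 & 0 & 0 & 0.18 & 0.20\\
Worst-case ratio $\mathcal R$ & 0.98 & 0.96 & 1.07 & 1.60 & $\infty$ & $\infty$\\
\hline
\end{tabular}
\caption{Limiting relative bias as the number of proxy pairs per confounder increases.}
\label{tab}
\end{table}

The center improves steadily as proxies are added. Nevertheless, with nine pairs for every ten confounders, the proximal estimator is worse than the unadjusted one with probability about $1/5$. With six pairs for every ten, that probability tends to zero. The worst-case ratio is smallest at $c=0.28$, where it represents a gain of only $4\%$.

\section{Discussion}

On the basis of their two-dimensional result, the authors of \cite{cobzaru} tentatively recommended choosing positively associated negative controls. Our results show how far this advice extends. For fixed loadings, the condition that generalizes it is agreement in sign of the products of minors in Theorem \ref{thm:compare}. For the random loadings of Corollary \ref{cor}, positive association is not enough. A reliable reduction in bias needs $\sum_j\rho_j^{-2}<p$ asymptotically, and a reduction in worst-case bias also needs $\bar\rho^2>1/2$. Since the correlations enter through their inverse squares, a few poorly matched pairs can outweigh many well matched ones.

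Several limitations remain. The model is linear with a Gaussian confounder and equally many NCEs and NCOs, and we have not studied sampling error. Theorem \ref{thm:exact} gives the exact law of the common factor, while the law of $\delta_{POR}$ itself is obtained only in the limit. We do not treat the boundary case $\Lambda=1$ or non-Gaussian priors. Finally, $p$ and the $\rho_j$ are sensitivity parameters that the analyst must supply.

\appendix
\bigskip
\noindent\textbf{\huge Appendices}

\section{Bias Computations for Fixed Loadings}

\subsection{Proof of Theorem \ref{thm:formula}}\label{app:formula}

\paragraph{Parts (a) and (b):}
The component of $U$ orthogonal to $e$ is independent of $(e^TU,A,X)$. Hence the residual of $U$ after projection on $(1,A,X)$ has covariance $\Sigma$, and the coefficient of $A$ in that projection is $ke$. Partialling $(1,A,X)$ out of the moment equations gives $b_W=(\theta^T\Sigma\mu)^{-1}\theta^T\Sigma\gamma$. Projecting $Y-b_W^TW$ on $(1,A,X)$ then gives
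\[
\delta_{POR}=k\,e^T(\gamma-\mu b_W)
=\frac{k}{\det(\theta^T\Sigma\mu)}\det\begin{pmatrix}e^T\gamma&e^T\mu\\ \theta^T\Sigma\gamma&\theta^T\Sigma\mu\end{pmatrix},
\]
by the Schur complement formula. Since $\theta^T\Sigma=\theta^T-\eta(\theta^Te)e^T$, row operations remove $\Sigma$ from the last determinant. This proves the first equality in \eqref{eq:por}. The second follows from
\[
\det([e,\theta]^T[\gamma,\mu])=\det(\theta^T\mu)\,e^TQ\gamma,\qquad
\det(\theta^T\Sigma\mu)=\det(\theta^T\mu)\{1-\eta(1-Q_{ee})\}.
\]

Within arm $a$, the same argument gives the coefficient $b_{Wa}=(\theta^T\Sigma_a\mu)^{-1}\theta^T\Sigma_a\gamma_a$. Since $\E X=0$, it also gives $\E h_a-\E Y(a)=k_ae^T(\gamma_a-\mu b_{Wa})$. The same determinant identities prove (b).

\paragraph{Part (c):}
Let $d_a=\E[\one\{A=a\}\omega_aU]$. The errors $\epsilon_W,\epsilon_Y$ are independent of $(A,Z,X)$. Given balance of $(1,X)$, balance of $W$ is therefore equivalent to $\mu^Td_a=0$, and the bias in arm $a$ is $\gamma_a^Td_a$.

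The component of $U$ orthogonal to $e$ and to the columns of $\theta$ is centered and independent of $(A,Z,X)$. Hence $d_a=\phi_ae+\theta b$ for some $\phi_a$ and $b$. Now $\mu^Td_a=0$ implies $Q^Td_a=d_a$, while $Q^T\theta=0$. Thus $d_a=\phi_aQ^Te$.

\paragraph{Part (d):}
Reweighting $\mathcal N(0,I_p)$ by $\pi_{1-a}(e^TU)\exp(y^TU)$ gives a law with mean $y+g_a(e^Ty)e$. This follows by differentiating the logarithm of the normalizing constant, which is $\|y\|^2/2+\log\E\pi_{1-a}(e^Ty+N)$.

For logistic treatment, $\pi_a/\pi_{1-a}$ is proportional to $\exp\{(2a-1)\alpha^TU\}$. Weighting by $\one\{A=a\}\exp(t_0+t^TZ)$ therefore produces the law above with $y=(2a-1)\alpha+\theta t$. Balance of the constant determines $t_0$ and makes the total weight $\PP(A\ne a)$. Also, $\E[\one\{A=a\}U]=-\PP(A\ne a)g_a(0)e$. Adding the two contributions,
\[
d_a=\PP(A\ne a)\{\theta t+f_a(u)e\},\qquad u=(2a-1)\|\alpha\|+e^T\theta t .
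\]
The condition $\mu^Td_a=0$ is thus equivalent to $\theta t=f_a(u)(Q^Te-e)$. Multiplying by $e^T$ gives \eqref{eq:root}. Conversely, a root of \eqref{eq:root} defines such a $t$, because $Q^Te-e$ lies in the column space of $\theta$. A root exists because $f_a$ is continuous and $|g_a|\le\|\alpha\|$. \qed

\subsection{Proof of Theorem \ref{thm:compare}}\label{app:compare}

Let $M_1=\sum_{I\ni1}c_I$ and $M_0=\sum_{I\not\ni1}c_I$. Here $\Sigma=\diag(1-\eta,1,\dots,1)$. By the Cauchy--Binet formula, the two determinants in \eqref{eq:por} are $(e^T\gamma)M_0$ and $M_0+(1-\eta)M_1$. This gives the formula for the ratio, part (i), and the first claim of (ii).

For the second claim, consider the graph on $m$-element sets that joins $J\cup\{1\}$ to $J\cup\{j\}$, for $J\subset\{2,\dots,p\}$ with $|J|=m-1$ and $j\notin J\cup\{1\}$. This graph is connected. If the signs are not all equal, some such pair therefore has $c_{J\cup\{1\}}c_{J\cup\{j\}}<0$.

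Multiply the rows of $\theta$ in $J$ by $t^2$ and row $j$ by $t$. As $t\to\infty$, these two terms dominate $M_1$ and $M_0$ respectively, so $r<0$ for large $t$. Multiplying rows $2,\dots,p$ by a further common factor divides $r$ by that factor. Hence $r$ can be brought arbitrarily close to $-1/(1-\eta)$. \qed

\section{Deriving the Exact Law}\label{app:exact}

We integrate over the null vector of a Gaussian matrix, which reduces the problem to an expected determinant. This strategy is used for the Ginibre ensemble in \cite{eks,fyodorov}.

Define the \emph{canonical model} with parameters $(p,m,\kappa)$ as follows. Let $T\in\R^{p\times(m+1)}$ and $\Xi\in\R^{p\times m}$ have independent standard normal entries, and put
\[
M=TK+\Xi,\qquad H=T^TM,\qquad J=\det(H^TH)^{1/2}.
\]
Given $T$, the matrix $H$ has a density, so it has rank $m$ almost surely. Let $v$ be the unit vector with $H^Tv=0$, with a uniformly random sign. Put
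\[
\chi=\|Tv\|,\qquad n=Tv/\chi,\qquad x=T^Tn,\qquad R=\diag(\rho_0^2,\dots,\rho_m^2).
\]
Then $v^Tx=\chi$ and $M^Tn=0$. Also $I+KK^T=(I-R)^{-1}$.

\begin{lemma}\label{lem:joint}
Let $l\ge0$. Under the law reweighted by $J^l$, the vector $v$ has density proportional to $(1-q(v))^{(p-m-1)/2}\Phi_{l+1}(\sigma(v))$. Given $v$, we have $\chi^2/(1-q(v))\sim\chi^2_{p-m}$. Given $(v,\chi)$, the vector $x$ has the law of a $\mathcal N(0,I-R)$ vector conditioned on $v^Tx=\chi$.
\end{lemma}

\begin{proof}
The linear Blaschke--Petkantschin formula \cite[Theorem 7.2.1]{sw} states that, for measurable $f\ge0$ on $\R^{(m+1)\times m}$,
\[
\int f(H)\,dH=C_m\int_{\|v\|=1}\int_{H^Tv=0}f(H)\det(H^TH)^{1/2}\,dH\,dv .
\]
Apply this conditionally on $T$. For a test function $\varphi\ge0$, we obtain
\begin{equation}\label{eq:bp}
\E[J^l\varphi(v,x)]=C_m\int_{\|v\|=1}\E\Bigl[\varphi(v,x)\,p_{T,v}(0)\,\E\{J^{l+1}\mid T,\,H^Tv=0\}\Bigr]dv .
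\end{equation}
On the right, $v$ is fixed, $\chi,n,x$ are computed from it, and $p_{T,v}$ is the density of $H^Tv$ given $T$. Since $H^Tv=\chi(K^Tx+\Xi^Tn)$,
\[
p_{T,v}(0)=(2\pi)^{-m/2}\chi^{-m}\exp(-\|K^Tx\|^2/2).
\]

Let the columns of $B$ and $O$ be orthonormal bases of $v^\perp$ and $n^\perp$. Put $T'=O^TTB$ and $\Xi'=O^T\Xi$. For fixed $v$, the matrix $TB$ is independent of $Tv$. It follows that $T'$, $\Xi'$, $x$ and $\Xi^Tn$ are independent, and that $T'$ and $\Xi'$ have independent standard normal entries. Moreover, $x=\chi v+B(TB)^Tn$ has density proportional to $\one\{v^Tx>0\}(v^Tx)^{p-1}e^{-\|x\|^2/2}$.

When $H^Tv=0$, we have $M^Tn=0$, and so $H=BT'^T(T'B^TK+\Xi')$. The singular values of $B^TK$ are $\sigma(v)$. By orthogonal invariance, averaging $J^{l+1}$ over $(T',\Xi')$ gives $\Phi_{l+1}(\sigma(v))$. Thus \eqref{eq:bp} shows that the reweighted density of $(v,x)$ is proportional to
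\[
\Phi_{l+1}(\sigma(v))\,\one\{v^Tx>0\}\,(v^Tx)^{p-m-1}\exp\{-x^T(I-R)^{-1}x/2\}.
\]
Under $\mathcal N(0,I-R)$, the variable $v^Tx$ is $\mathcal N(0,1-q(v))$. All three claims follow.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:exact}:}
Passing to canonical variates turns $\sqrt p\,[\alpha,\theta]$ into $T$. After a rescaling of columns, it turns $\sqrt p\,\mu$ into $M$. Both changes preserve column spaces. The matrix $\theta^T\mu$ is invertible almost surely, and $Q^T\alpha$ is the unique vector of the form $\alpha-\theta t$ orthogonal to the columns of $\mu$. Hence
\[
Q^T\alpha=\frac{Tv}{\sqrt p\,\ell^Tv}=\frac{\chi\,n}{\sqrt p\,\ell^Tv}.
\]
Write $\sqrt p\,G=TB_1+MB_2+G'$, where $G'$ is independent of $(T,M)$ and has independent $\mathcal N(0,\Omega')$ rows. Then $D=(I-R)B_1$ and $\Omega=B_1^T(I-R)B_1+\Omega'$. Also $\sqrt p\,G^Tn=B_1^Tx+G'^Tn$. By Lemma \ref{lem:joint} with $l=0$, given $(v,\chi)$ this vector is normal with
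\[
\text{mean }\ \frac{\chi\,D^Tv}{1-q(v)},\qquad\text{covariance }\ \Omega-\frac{D^Tvv^TD}{1-q(v)} .
\]
Substituting $\chi^2=(1-q(v))S$ gives \eqref{eq:exact} and \eqref{eq:norm}. \qed

\section{Deriving the Limit Laws}\label{app:limit}

Throughout, $C$ denotes a finite constant that may change between occurrences and does not depend on $p$. An event is \emph{overwhelming} if its complement has probability $O(p^{-b})$ for every $b$.

We first record some properties of $\lambda$. The sum in \eqref{eq:lambda} increases from $m+1$ to $\infty$ on $[0,1)$, so the solution exists and is unique. Put $q_*=p^{-1}\sum_j\rho_j^2V_j$. Summing the identities $V_j\{1-\lambda(1-\rho_j^2)\}=1$ gives
\begin{equation}\label{eq:zstar}
z_*:=\lambda(1-q_*)=\frac{p-m-1}{p}\to1-c .
\end{equation}
In particular, $\lambda$ is bounded away from zero. Under Assumption \ref{as:growth}, since $V_0=1/(1-\lambda)$,
\[
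0\le\rho_j^{-2}-V_j\le C/V_0\quad(j\ge1),\qquad 0\le V_0-p(1-\Lambda_p)\le Cp/V_0 .
\]
If $\Lambda>1$, it follows that $V_0\le C$. If $\Lambda<1$, it follows that $V_0/p\to1-\Lambda$, that $\lambda\to1$, and that $V_j-\rho_j^{-2}\to0$ uniformly in $j\ge1$.

\subsection{Bounds on the Determinant Weight}

The function $\Phi_l$ is symmetric in its arguments. Fix $j$ and expand the determinant defining it along column $j$. The other columns form the matrix $H$ of a canonical model with parameters $(p-1,m-1,\sigma_{-j})$, in which column $j$ of $T'$ plays the role of column $0$. In terms of that smaller model,
\begin{equation}\label{eq:rec}
\Phi_l(\sigma)=\E\bigl[(J\chi)^l\,|\sigma_jx_0+N|^l\bigr],
\end{equation}
where $N$ is an independent standard normal. By Lemma \ref{lem:joint}, under any reweighting by a power of $J$,
\begin{equation}\label{eq:x0}
x_0\mid v,\chi\ \text{ is normal with mean }\frac{v_0\chi}{1-q(v)}\text{ and variance at most }1 .
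\end{equation}

\begin{lemma}\label{lem:poly}
Let $l\in\{1,2\}$ and suppose that the $\kappa_j$ are bounded. Then $\sigma_j(v)\le\kappa_j$ for all $j$, and
\[
\sup_v\Phi_l(\sigma(v))\le Cp\,\inf_v\Phi_l(\sigma(v)).
\]
Moreover, $0\le\partial\log\Phi_1/\partial\sigma_j\le1/\sigma_j$ for $\sigma_j>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:rec}, $\Phi_l$ is nondecreasing in each $\sigma_j\ge0$. For bounded $\sigma$, the quantity $1-q(v)$ in the smaller model is bounded away from zero. Then \eqref{eq:x0} and the law of $\chi$ give
\[
\E[\chi^l|\sigma_jx_0+N|^l\mid v]\le Cp\,\E[\chi^l\mid v].
\]
So setting one coordinate of $\sigma$ to zero reduces $\Phi_l$ by a factor of at most $Cp$.

The matrix $K^T(I-vv^T)K$ is $\diag(\kappa_j^2)$ minus a positive semidefinite matrix of rank at most one. By interlacing, $\kappa_{j+1}\le\sigma_j(v)\le\kappa_j$, with $\kappa_{m+1}=0$. Thus $\Phi_l(\sigma(v))$ lies between $\Phi_l(0,\kappa_2,\dots,\kappa_m)$ and $\Phi_l(\kappa)$, which proves the displayed bound.

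For the last claim, the function $h(y)=\E|y+N|$ satisfies $0\le yh'(y)\le|y|\le h(y)$. Apply this inside \eqref{eq:rec}.
\end{proof}

\subsection{Comparison with a Normalized Gaussian Vector}

We compare \eqref{eq:density} with an angular central Gaussian law, which is also used as an envelope for the Bingham distribution in \cite{kent}. Under $\PP_0$, let $\xi\sim\mathcal N(0,I_{m+1})$, $\zeta=V^{1/2}\xi$ and $v=\zeta/\|\zeta\|$. Put $z=\lambda(1-q(v))$. Then $v$ has density proportional to
\[
(v^TV^{-1}v)^{-(m+1)/2}=(1-z)^{-(m+1)/2}.
\]
For $l\in\{1,2\}$, let $\PP_l$ have density with respect to $\PP_0$ proportional to
\[
g(z)\,\Phi_l(\sigma(v)),\qquad g(z)=\Bigl(\frac z{z_*}\Bigr)^{(p-m-1)/2}\Bigl(\frac{1-z}{1-z_*}\Bigr)^{(m+1)/2}.
\]
Under $\PP_l$, the vector $v$ has the law given in Lemma \ref{lem:joint} for the reweighting $J^{l-1}$. In particular, $\PP_1$ gives \eqref{eq:density}.

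\begin{lemma}\label{lem:transfer}
Suppose that $m/p\to c\in(0,1)$, and that $\kappa_j\le C$ and $V_j\le C$ for $j\ge1$. Then every event that is overwhelming under $\PP_0$ is overwhelming under $\PP_l$. Under $\PP_l$, the event $|q(v)-q_*|\le C\log p/\sqrt p$ is also overwhelming.
\end{lemma}

\begin{proof}
The quantity $-2p^{-1}\log g(z)$ is the Kullback--Leibler divergence of the Bernoulli law with mean $z_*$ from that with mean $z$. Pinsker's inequality gives $g(z)\le\exp\{-p(z-z_*)^2\}$.

Consider the event that $\xi_0^2\in[1,1+1/p]$ and that both $\sum_{j\ge1}V_j\xi_j^2$ and $\sum_{j\ge1}\rho_j^2V_j\xi_j^2$ are within $C\sqrt p$ of their means. By independence and Chebyshev's inequality, its $\PP_0$-probability is at least $1/(Cp)$. On this event, since $V_0\le p$, we have $\|\zeta\|^2=p+O(\sqrt p)$ and $z-z_*=O(p^{-1/2})$. As $z_*$ is bounded away from $0$ and $1$, it follows that $g(z)\ge1/C$ there.

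Together with Lemma \ref{lem:poly}, this gives $d\PP_l/d\PP_0\le Cp^2\exp\{-p(z-z_*)^2\}$. Both claims follow, the second because $\lambda\ge z_*$.
\end{proof}

Under Assumption \ref{as:growth}, Lemma \ref{lem:transfer} applies. By the chi-square tail bound, the two sums in its proof are within $\sqrt p\log p$ of their means $p-V_0$ and $pq_*$ on an overwhelming event. We also have $q_*\ge\varepsilon^2m/p$, together with
\[
\|\zeta\|^2=\frac{\sum_{j\ge1}\rho_j^2V_j\xi_j^2}{q(v)},\qquad v_0^2=1-\frac{\sum_{j\ge1}V_j\xi_j^2}{\|\zeta\|^2}.
\]
Hence the following event is overwhelming under $\PP_1$:
\begin{equation}\label{eq:conc}
|q(v)-q_*|+\Bigl|\frac{\|\zeta\|^2}{p}-1\Bigr|+\Bigl|v_0^2-\frac{V_0}p\Bigr|\le\frac{C\log p}{\sqrt p}.
\end{equation}

When $\Lambda>1$, the smallest singular value in $\sigma(v)$ tends to zero, so the derivative bound in Lemma \ref{lem:poly} is too weak. The next lemma replaces it.

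\begin{lemma}\label{lem:lip}
Suppose that Assumption \ref{as:growth} holds with $\Lambda>1$. Then $|\partial\log\Phi_1/\partial\sigma_j|\le C\log p$ for every $j$, uniformly over $\sigma\in\prod_i[0,\kappa_i]$.
\end{lemma}

\begin{proof}
We first bound the $V_i$ of the smaller model in \eqref{eq:rec}. Let $\lambda_1=(1+\lambda)/2$, which is bounded away from $1$. The sum in \eqref{eq:lambda} has derivative at least $\varepsilon m$ in $\lambda$, so its value at $\lambda_1$ is at least $p+p/C$. Replacing $\kappa_i$ by $\sigma_i\le\kappa_i$ can only increase each term, and deleting term $j$ costs at most $C$. For large $p$, the solution of \eqref{eq:lambda} in the smaller model is therefore at most $\lambda_1$. All of its $V_i$, including $V_0$, lie in $[1,C]$.

In the smaller model, $|v_0|\le C\log p/\sqrt p$ is then overwhelming under $\PP_0$. By Lemma \ref{lem:transfer}, it is also overwhelming under $\PP_2$. Writing $\E_J$ for expectation under the law reweighted by $J$, we get $\E_J|v_0|\le C\log p/\sqrt p$. The constants are uniform in $\sigma$.

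By \eqref{eq:rec}, $|\partial\Phi_1/\partial\sigma_j|\le\E[J\chi|x_0|]$ and $\Phi_1\ge\sqrt{2/\pi}\,\E[J\chi]$. By Lemma \ref{lem:joint} and \eqref{eq:x0}, $\E_J[\chi\mid v]\ge\sqrt p/C$ and $\E_J[\chi|x_0|\mid v]\le C(p|v_0|+\sqrt p)$. The logarithmic derivative is thus at most $C(1+\sqrt p\,\E_J|v_0|)\le C\log p$.
\end{proof}

\begin{lemma}\label{lem:clt}
Suppose that Assumption \ref{as:growth} holds. Let $B$ be a matrix with $m+1$ rows, a fixed number of columns, and bounded norm. Suppose that either $\Lambda>1$, or $\Lambda<1$ and row $0$ of $B$ is zero. Then, under \eqref{eq:density}, $\sqrt p\,B^Tv\approx\mathcal N(0,B^TVB)$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection on the column space of $V^{1/2}B$. In both cases $\|V\Pi\|\le C$. Write $\xi=\xi'+y$ with $y=\Pi\xi$. Under $\PP_0$, these two parts are independent. Let $\zeta',v',z'$ be the quantities computed from $\xi'$ in place of $\xi$.

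Under $\PP_0$, the vectors $y$, $\Pi V\xi'$ and $\Pi RV\xi'$ are Gaussian, of bounded rank and with bounded covariance. All three therefore have norm at most $\log p$ on an event that is overwhelming under $\PP_0$, and hence under $\PP_1$. On this event, $\|\zeta\|^2$ and $\zeta^TR\zeta$ differ from their primed versions by $O(\log^2p)$, and $\|\zeta-\zeta'\|=O(\log p)$. If either $\zeta$ or $\zeta'$ satisfies \eqref{eq:conc}, we then have
\begin{equation}\label{eq:close}
|z-z'|=O(\log^2p/p),\qquad\|v-v'\|=O(\log p/\sqrt p),
\end{equation}
and the other satisfies \eqref{eq:conc} with a larger constant.

Let $\mathcal G$ be the set of $\xi'$ that satisfy \eqref{eq:conc} with this larger constant and have $\|\Pi V\xi'\|,\|\Pi RV\xi'\|\le\log p$. The product event
\[
\mathcal E=\{\xi'\in\mathcal G\}\cap\{\|y\|\le\log p\}
\]
is overwhelming under $\PP_1$, and \eqref{eq:close} holds on it. We claim that on $\mathcal E$, uniformly,
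\begin{equation}\label{eq:flat}
\frac{g(z)\,\Phi_1(\sigma(v))}{g(z')\,\Phi_1(\sigma(v'))}\to1 .
\end{equation}

For the first factor, $z$ and $z'$ are within $O(\log p/\sqrt p)$ of $z_*$. In that range the derivative of $\log g$ is $O(\sqrt p\log p)$. By \eqref{eq:close}, $\log g(z)-\log g(z')=O(\log^3p/\sqrt p)$.

For the second factor, we use Mirsky's inequality \cite{mirsky}: the $\ell^1$ distance between the ordered singular values of two matrices is at most the nuclear norm of their difference. Here the difference $(v'v'^T-vv^T)K$ has rank at most two, so
\[
\sum_j|\sigma_j(v)-\sigma_j(v')|\le C\|v-v'\|=O(\log p/\sqrt p).
\]
If $\Lambda>1$, Lemma \ref{lem:lip} shows that $\log\Phi_1$ changes by $O(\log^2p/\sqrt p)$. If $\Lambda<1$, then row $0$ of $K$ being zero gives $\|(I-vv^T)Kb\|\ge|v_0|\,\|Kb\|$ for all $b$. By \eqref{eq:conc}, all $\sigma_j(v)$ and $\sigma_j(v')$ are then at least $1/C$, and Lemma \ref{lem:poly} shows that the change is $O(\log p/\sqrt p)$. This proves \eqref{eq:flat}.

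By \eqref{eq:flat}, the $\PP_1$-density of $y$ given $\mathcal E$ is within a factor $1+o(1)$ of the standard normal density restricted to $\|y\|\le\log p$. So $y$ is asymptotically standard normal on the range of $\Pi$, in total variation. Finally,
\[
\sqrt p\,B^Tv=\frac{\sqrt p}{\|\zeta\|}\,(V^{1/2}B)^Ty,
\]
and $\sqrt p/\|\zeta\|\to1$ in probability by \eqref{eq:conc}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}

We have $\|\ell\|^2=1/\Var(\sa\mid\sz)\in[\varepsilon,1/\varepsilon]$, and $D$ and $\Omega$ are bounded. By passing to subsequences, we may assume that all bounded scalars and fixed-size matrices below converge. By \eqref{eq:zstar} and \eqref{eq:conc}, $1-q(v)-(1-c)/\lambda\to0$ in probability. Also $S/p\to1-c$.

\paragraph{Part (ii):}
Apply Lemma \ref{lem:clt} with $B=[D,\ell]$. It gives $\sqrt p\,(D^Tv,\ell^Tv)\approx(D^T\zeta,\ell^T\zeta)$ with $\zeta\sim\mathcal N(0,V)$. In particular, $D^Tv\to0$ in probability. The variance $\ell^TV\ell$ is bounded away from $0$ and $\infty$. Both claims now follow from \eqref{eq:exact}, \eqref{eq:norm} and the continuous mapping theorem.

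\paragraph{Part (i):}
Since $\st_0$ is uncorrelated with $\sw$ and $\Cov(\sz,\sw)$ is invertible, we have $\ell_0\ne0$ and $\sa^*=\st_0/\ell_0$. Write $D_j^T$ for row $j$ of $D$. Then $\Var(\sa^*)=\ell_0^{-2}$ and $\Delta=D_0/\ell_0$. The matrix $\tilde D=D-\ell\Delta^T$ is bounded, and its row $0$ is zero.

Let $\tilde\sw_1,\dots,\tilde\sw_m$ be the standardized canonical variates of $\sw$. The vector
\[
\sg-\E[\sg\mid\sw]-\sum_{j\ge1}\tilde D_j\tilde\sw_j/\rho_j
\]
has covariance $\ell\Delta^T$ with $\st$. Each component of $\sz$ has the form $b^T\st$ with $\ell^Tb=0$. This vector is therefore uncorrelated with $\sz$, and so equals $\sg^*$. Hence
\begin{equation}\label{eq:gstar}
\Var(\sg^*)=\Omega+\sum_{j\ge1}\tilde D_j\tilde D_j^T/\rho_j^2=\Omega+\tilde D^TV\tilde D+o(1).
\end{equation}

By \eqref{eq:conc} and Lemma \ref{lem:clt}, in probability,
\[
v_0^2\to1-\Lambda,\qquad \ell^Tv-\ell_0v_0\to0,\qquad D^Tv-D_0v_0\to0 .
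\]
Since $\lambda\to1$, \eqref{eq:norm} gives the claim about $\|Q^T\alpha\|^2$. By \eqref{eq:exact}, the centered and scaled vector in the theorem equals
\[
\frac{S-(p-m)}{\sqrt p}\,\Delta+\frac Sp\,\frac{\sqrt p\,\tilde D^Tv}{\ell^Tv}
+\sqrt{\frac Sp}\,\frac{\{(1-q(v))\Omega-D^Tvv^TD\}^{1/2}N}{\ell^Tv}.
\]
The density \eqref{eq:density} is invariant under a change of sign of $v_0$, so this sign is independent of $(v_1,\dots,v_m)$. By Lemma \ref{lem:clt} and the independence of $S,v,N$, the three terms are asymptotically independent centered normals. Their covariances are
\[
2(1-c)\Delta\Delta^T,\qquad
\frac{(1-c)^2\,\tilde D^TV\tilde D}{(1-\Lambda)\ell_0^2},\qquad
\frac{(1-c)^2\,\Omega}{(1-\Lambda)\ell_0^2}-(1-c)\Delta\Delta^T .
\]
Adding them and using \eqref{eq:gstar} completes the proof. \qed

\subsection{Proof of Corollary \ref{cor}}

By \eqref{eq:por},
\[
\frac{\delta_{POR}}{\delta_{unadj}}=\frac{\alpha^TQ\gamma/\alpha^T\gamma}{1-\eta+\eta Q_{ee}} .
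\]
For given $\eta$, this ratio and $\mathcal R$ are unchanged by rescaling $\alpha$ or $\gamma$, so we may take unit variances. Then $\|\alpha\|^2\to1$ and $\alpha^T\gamma\to\tau$ in probability. Take $G=[\alpha,\gamma]$. We have $\st_0=\sa^*=\sa$ and $\ell=(1,0,\dots,0)^T$. Row $0$ of $D$ is $(1,\tau)$, its other rows are zero, and $\Omega$ is the correlation matrix with off-diagonal entry $\tau$.

If $\Lambda<1$, Theorem \ref{thm:limit}(i) gives $Q_{ee}\to1-c$, $\alpha^TQ\gamma\to(1-c)\tau$ and $\|Q^Te\|^2\to(1-c)^2/(1-\Lambda)$. This proves (i).

If $\Lambda>1$, Theorem \ref{thm:limit}(ii) shows that $Q_{ee}$ is tight and $\|Q^Te\|\to\infty$ in probability. Hence $\mathcal R\to\infty$. Since $\Var(\zeta_0)=1/(1-\lambda)$, the theorem also gives
\[
(Q_{ee},\ \alpha^TQ\gamma)\to(1-c)(1,\tau)+\frac s{N_0}\bigl(N_1,\ \tau N_1+\sqrt{1-\tau^2}\,N_2\bigr)
\]
in distribution. Substitution yields the ratio in (ii). Its numerator and denominator are not proportional, because $s>0$ and $\eta<1$, so its law is a nondegenerate Cauchy law. For equal correlations, \eqref{eq:lambda} and $V_0\le C$ give $\lambda\to(1-c)/(1-\rho^2)$, which gives the stated value of $s$.

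For (iii), the squared limit of $\mathcal R$ is at least $(1-c)^2/(1-c/\bar\rho^2)$, with equality when $\eta=0$. If $\bar\rho^2\le1/2$, this exceeds $1$ because $(1-c)^2>1-2c$. If $\bar\rho^2>1/2$, the bound follows from $(1-c)^2\ge4(1-\bar\rho^2)(\bar\rho^2-c)$, which is an equality at $c=2\bar\rho^2-1$. \qed

\end{document}
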